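\documentclass{amsart}

\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\dd{\mathop{}\!d}
\def\half{\tfrac12}
\def\norm#1{\lVert#1\rVert}
\def\abs#1{\lvert#1\rvert}
\def\Ndet{N_{\mathrm{det}}}
\def\Nran{N_{\mathrm{ran}}}

\begin{document}

\title{The cost of landing a least-time gradient flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  The least-time gradient flow of Betti, Gori, Melacci and Zhao reaches
  zero risk in a time that does not depend on the landscape. We determine
  how many gradient evaluations it takes to find, within $\eps$, the
  point where it lands. On landscapes with $M$-Lipschitz Hessian on which
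  the weights move at speed at most $v$, the answer is
  $\eps^{-\gamma/2+o(1)}$ for deterministic algorithms and
  $\eps^{-2\gamma/5+o(1)}$ for randomized ones, where
  $(\gamma-1)^{3}(\gamma+1)=K^{2}(2\gamma-1)$, $K=\lambda Mv^{3}\ge3$,
  and $\lambda$ is the regularization parameter of the flow. The upper
  bounds hold in every dimension, and the lower bounds come from an
  explicit piecewise cubic landscape in the plane. We also show that the
  cusp exponent $2/3$ of the least-time schedule is a threshold. For the
  schedule $e^{\alpha}$ the cost is polynomial if $\alpha\le2/3$, while
  for $\alpha>2/3$ and $v$ large it is $\exp\Theta(\eps^{-\nu})$, with
  $\nu=(6\alpha-4)/(3-3\alpha)$.
\end{abstract}

\maketitle

\section{Introduction}

On the sector $\abs y\le s$ of the plane, consider the risk
$E(s,y)=\frac16(s^{3}-3sy^{2}+2\abs y^{3})$. It vanishes on the two sides
of the sector and has a ridge along the axis. The line of steepest
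descent from $(1,0)$ follows the ridge down to the origin. The one from
$(1,\delta)$ conserves $y(s+\abs y/3)^{2}$, so it ends on a side, at a
distance of order $\abs\delta^{1/3}$ from the origin. To know within
$\eps$ where the descent ends, one must know within $\eps^{3}$ how it
begins. This note finds the worst possible loss of this kind, and what it
costs, for the dynamics
\begin{equation}\label{eq:dynamics}
  \dot w=-\,\frac{u(E(w))}{\abs{\nabla E(w)}^{2}}\,\nabla E(w)\,,
  \qquad w(0)=w_0\,.
\end{equation}

Along \eqref{eq:dynamics} the risk solves $\dot e=-u(e)$, and goes from
$e_0$ to zero in the time $T(u)=\int_0^{e_0}\dd e/u$. Betti, Gori,
Melacci and Zhao \cite{bgmz} proved that the schedule minimizing
$T(u)+\frac\lambda2\int\abs{u'}^{2}$ subject to $u(0)=0$ is the cycloid
\begin{equation}\label{eq:cycloid}
  e=\frac{2e_0}\pi(\theta-\sin\theta\cos\theta)\,,\quad
  u^{*}=\lambda^{-1/3}\Bigl(\frac{2\sqrt2\,e_0}\pi\Bigr)^{2/3}\sin^{2}\theta\,,
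  \quad0\le\theta\le\frac\pi2\,,
\end{equation}
which has a cusp of exponent $2/3$ at zero risk. They observe that this
optimality concerns the time of the equation, and they leave open the
count of gradient evaluations. In the interpolation regime $E$ has many
zeros, and the least that a simulation of \eqref{eq:dynamics} should
deliver is the zero that the flow selects. We call it the \emph{landing
point} and denote it by $W(w_0)$.

The landing point is the same for all schedules. What a schedule does
determine is the set of landscapes on which it can be run with a bounded
weight speed $\abs{\dot w}=u(E)/\abs{\nabla E}$. Fix $e_0,L,M,v>0$ and a
continuous increasing schedule $u$ with $T(u)<\infty$. We call a pair
$(E,w_0)$, with $E\in C^{2}(\R^{d})$ and $d$ arbitrary,
\emph{admissible} if
\begin{gather}
  E\ge0\,,\qquad\norm{\nabla^{2}E(w)-\nabla^{2}E(w')}\le M\abs{w-w'}\,,
  \label{eq:smooth}\\
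  E(w_0)\le e_0\,,\qquad\norm{\nabla^{2}E(w_0)}\le L\,,\label{eq:start}\\
  u(E(w))\le v\,\abs{\nabla E(w)}\quad\hbox{whenever }0<E(w)\le e_0\,.
  \label{eq:speed}
\end{gather}
An algorithm is given $u$, the four constants and $w_0$, and it learns
about $E$ by evaluating $(E,\nabla E)$ at adaptively chosen points. Let
$\Ndet(\eps)$ be the least $N$ such that some deterministic algorithm,
using at most $N$ evaluations, returns a point within $\eps$ of $W(w_0)$
for every admissible pair. Define $\Nran(\eps)$ in the same way for
randomized algorithms that succeed with probability at least $2/3$ on
each pair.

\begin{theorem}\label{thm:main}
  Let $u=u^{*}$, assume that $K:=\lambda Mv^{3}\ge3$, and let $\gamma$ be
  the unique solution in $(1,\infty)$ of
  \begin{equation}\label{eq:gamma}
    \frac{(\gamma-1)^{3}(\gamma+1)}{2\gamma-1}=K^{2}\,.
  \end{equation}
  Then
  \[
    \lim_{\eps\to0}\frac{\log\Ndet(\eps)}{\log(1/\eps)}=\frac\gamma2\,,
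    \qquad
    \lim_{\eps\to0}\frac{\log\Nran(\eps)}{\log(1/\eps)}=\frac{2\gamma}5\,.
  \]
  The lower bounds hold already for $d=2$, and even if each evaluation
  also returns the Hessian.
\end{theorem}

\begin{remark}[on the exponent]
  The left-hand side of \eqref{eq:gamma} is increasing and equals $32/5$
  at $\gamma=3$. Hence $\gamma>3$, and $\gamma\sim(2K^{2})^{1/3}$ as
  $K\to\infty$. By contrast, $O(1/\eps)$ evaluations suffice, for every
  $K$, to come within $\eps$ of \emph{some} zero of $E$
  (Remark~\ref{rem:some-zero}).
\end{remark}

\begin{corollary}[the landing map]\label{cor:holder}
  In the setting of Theorem~\ref{thm:main}, let $0<\beta<1/\gamma$. There
  is a constant $C$ such that
  $\abs{W(w)-W(w_0)}\le C\abs{w-w_0}^{\beta}$ for every admissible pair
  and every $w$ with $E(w)\le e_0$ and $\abs{w-w_0}\le1$. This fails for
  every $\beta>1/\gamma$.
\end{corollary}

It is tempting to improve on the cycloid by moving up in the H\"older
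window $\half<\alpha<1$ discussed in \cite{bgmz}. The schedule
$e^{\alpha}$ still arrives in finite time, and a larger $\alpha$ keeps
the speed bounded at flatter minima. The cost of landing shows that the
cycloid already sits at the limit.

\begin{theorem}\label{thm:window}
  Let $u(e)=e^{\alpha}$ with $\half<\alpha<1$.
  \begin{itemize}
  \item[\textup{(a)}] If $\alpha\le2/3$, then $\Ndet(\eps)$ grows at most
    polynomially in $1/\eps$. If $\alpha<2/3$, then $W$ is moreover
    Lipschitz on convex subsets of $\{E\le e_0\}$, uniformly over
    admissible landscapes.
  \item[\textup{(b)}] If $\alpha>2/3$ and $v>v_0(\alpha,e_0,M)$, then, as
    $\eps\to0$,
    \[
      \log\Ndet(\eps)\asymp\log\Nran(\eps)\asymp\eps^{-\nu}\,,\qquad
      \nu=\frac{6\alpha-4}{3-3\alpha}\,.
    \]
  \end{itemize}
\end{theorem}

Condition \eqref{eq:speed} is a gradient inequality in the sense of
\L ojasiewicz \cite{loj}, and it is classical that it makes $W$ well
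defined and continuous. Near a normally attracting manifold of
equilibria the limit map is even differentiable \cite{falconer}; our
landscapes are degenerate at the tip of a ridge. The known oracle lower
bounds under gradient inequalities \cite{yue,masiha} concern the task of
making the risk small, at any point whatsoever.

Two lines of work are closer to ours. First, a $C^{1,1}$ vector field can
be integrated over a \emph{fixed} time interval at a cost with exponent
$1/2$, or $2/5$ with randomization, and these exponents are optimal
\cite{kacewicz,heinrich}. Theorem~\ref{thm:main} says that going all the
way to the landing multiplies both by exactly $\gamma$. From this theory
we borrow randomized quadrature and Bakhvalov's method of hidden bumps
\cite{bakhvalov}. Second, Elkabetz and Cohen \cite{elkabetz} bound the
distance between gradient descent and gradient flow through the most
negative eigenvalue of the Hessian, and show by an example that gradient
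descent may need an exponentially small step. Our lower bounds apply to
all algorithms. An estimate of their type suffices for the upper bounds
in Theorem~\ref{thm:window}, but the exact exponent \eqref{eq:gamma}
needs a finer one, which compares trajectories at equal risk, as
\eqref{eq:dynamics} suggests.

Section~\ref{sec:extremal} constructs the worst landscape.
Section~\ref{sec:proof} shows that no admissible landscape separates
trajectories faster, and turns the two facts into algorithms and lower
bounds. Section~\ref{sec:window} proves Theorem~\ref{thm:window}.
Constants $c,C>0$ may depend on the fixed parameters, but not on $\eps$,
on the dimension or on the admissible pair.

\section{The extremal: a cubic with four ridges}\label{sec:extremal}

The cycloid descends the profile $s^{3}/(6\lambda)$ at a speed tending to
$1$, so the critical landscapes should be homogeneous of degree three.
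Across a ridge we want as much negative curvature as possible. With a
bounded third derivative the risk needs room to bend back, and the
extreme case is the one where it just touches zero. This suggests, for
$k>0$,
\begin{equation}\label{eq:petal}
  P_k(s,y)=\tfrac16\bigl(s^{3}-3k^{2}sy^{2}+2k^{3}\abs y^{3}\bigr)
  =\tfrac16(s-k\abs y)^{2}(s+2k\abs y)
\end{equation}
on the sector $S_k=\{k\abs y\le s\}$. The function has to be extended to
the plane with no loss in the constants. Put
\[
  K_k=4k^{3}\sqrt{\frac{1+k^{2}}{1+4k^{2}}}\,,\qquad\gamma_k=1+2k^{2}\,,
\]
and note that the pair $(\gamma_k,K_k)$ satisfies \eqref{eq:gamma}.

\begin{proposition}\label{prop:extremal}
  For $k\ge1$ the function $P_k$ extends to a nonnegative
  $E_k\in C^{2}(\R^{2})$, positively homogeneous of degree three, such
  that:
  \begin{itemize}
  \item[\textup{(a)}] $\nabla^{2}E_k$ is $K_k$-Lipschitz;
  \item[\textup{(b)}] $\abs{\nabla E_k}\ge\half(6E_k)^{2/3}$ on $\R^{2}$;
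  \item[\textup{(c)}] along the descent from an interior point $(s_1,Y)$
    of $S_k$ the coordinate $s$ decreases, and the landing point is
    $(k\abs{y_*},y_*)$, where $y_*$ has the sign of $Y$ and
    \[
      \abs{y_*}^{\gamma_k}=\abs Y
      \Bigl(\frac{\gamma_ks_1+k\abs Y}{k(\gamma_k+1)}\Bigr)^{\gamma_k-1}.
    \]
  \end{itemize}
\end{proposition}

\begin{proof}
  \emph{One sector.} Let $k>0$. The Hessian of $P_k$ is continuous and
  piecewise linear. At a point $w$ of a side of $S_k$, with unit normal
  $\mathbf n$, we have
  \begin{equation}\label{eq:side}
    P_k=0\,,\quad\nabla P_k=0\,,\quad
    \nabla^{2}P_k=J_k\abs w\,\mathbf n\otimes\mathbf n\,,\qquad
    J_k:=k\sqrt{1+k^{2}}\,.
  \end{equation}
  The norm of a symmetric trilinear form on a Euclidean space is attained
  on the diagonal \cite{banach}. So the Lipschitz constant of
  $\nabla^{2}P_k$ is the maximum of $\abs Q$ on the unit circle, where
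  $Q(a,b)=(a-kb)^{2}(a+2kb)$. From
  \[
    bQ_a-aQ_b=3b\,(a-kb)\bigl((1+2k^{2})a+kb\bigr)
  \]
  the critical values of $Q$ on the circle are $\pm1$, $0$ and $\pm K_k$.
  The Lipschitz constant is therefore $\max(1,K_k)$. Finally, with
  $\zeta=k\abs y/s\in[0,1]$, the AM--GM inequality gives
  $(1+\zeta)^{3}\ge(1-\zeta)(1+2\zeta)^{2}$, whence
  \begin{equation}\label{eq:petal-speed}
    \partial_sP_k=\half s^{2}(1-\zeta)(1+\zeta)
    \ge\half s^{2}(1-\zeta)^{4/3}(1+2\zeta)^{2/3}=\half(6P_k)^{2/3}\,.
  \end{equation}

  \emph{Gluing.} For $k\ge1$ the half-angle of $S_k$ is
  $\vartheta=\operatorname{arccot}k\le\pi/4$. Divide the rest of the
  plane into three sectors of half-angle
  $(\pi-\vartheta)/3\in[\pi/4,\pi/3)$. Each is congruent to $S_l$, for
  some $l\in(1/\sqrt3,1]$. On each let $E_k$ be a rotated copy of $mP_l$,
  with $m=J_k/J_l\ge1$. By \eqref{eq:side} the four pieces match to
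  second order, so $E_k\in C^{2}$. Property (b) follows from
  \eqref{eq:petal-speed} and $m\ge1$. For (a), note that
  $K_k/J_k=4k^{2}/\sqrt{1+4k^{2}}$ increases with $k$, and that
  $J_l\ge2/3$. Thus
  \[
    mK_l=J_k\,\frac{K_l}{J_l}\le K_k\,,\qquad
    m\le\frac32J_k\le\frac4{\sqrt5}J_k\le K_k\,.
  \]

  \emph{Trajectories.} Until it lands the trajectory has positive risk,
  so it stays inside $S_k$, where $\partial_sP_k>0$. It solves
  $\dd y/\dd s=-2k^{2}y/(s+k\abs y)$, and differentiation shows that
  $y\,(\gamma_ks+k\abs y)^{\gamma_k-1}$ is constant along it. Evaluating
  this constant at $s=k\abs y$ gives (c).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Preliminaries}

Let $(E,w_0)$ be admissible, for any schedule. We parametrize the path of
\eqref{eq:dynamics} as the gradient flow $x'=-\nabla E(x)$, and it is
convenient to start its time $\tau$ at $1$, so that $x(1)=w_0$. Write
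$g=\nabla E(x)$ and $H=\nabla^{2}E(x)$, and let $\Pi(\tau_2,\tau_1)$ be
the propagator of the linearized equation $\eta'=-H\eta$. By
\eqref{eq:speed}, the descent from a point $w$ with $E(w)\le e_0$ has
length at most $v\int_0^{E(w)}\dd e/u$. In particular
\begin{equation}\label{eq:length}
  \abs{w-W(w)}\le v\int_0^{E(w)}\frac{\dd e}{u(e)}\,.
\end{equation}
Everything will take place in the ball $\mathcal B$ of centre $w_0$ and
radius $5vT(u)+1$. Taylor's formula and $E\ge0$ give
$\abs{\nabla E(w_0)}\le e_0+L/2+M/6$. Hence $\abs{\nabla E}\le C$ and
$\norm{\nabla^{2}E}\le C$ on $\mathcal B$.

For a unit vector $\xi$, averaging the Taylor bounds for $E(x\pm t\xi)$
gives $0\le E(x)+\half t^{2}H[\xi,\xi]+\frac M6t^{3}$. Optimizing in
$t>0$, as in \cite{nesterov}, we get
\begin{equation}\label{eq:rho}
  H\ge-\rho I\,,\quad\rho:=\bigl(\tfrac32M^{2}E(x)\bigr)^{1/3},
  \qquad\hbox{so}\qquad
  \norm{\Pi(\tau_2,\tau_1)}\le\exp\int_{\tau_1}^{\tau_2}\rho\,\dd\tau\,.
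\end{equation}

Now take $u=u^{*}$. Multiply $E$, $e_0$ and $L$ by $\lambda v^{3}$. This
does not move the landing point, and by \eqref{eq:cycloid} it reduces the
problem to $\lambda=v=1$ and $M=K$. We measure the risk by the length
$r=(6e)^{1/3}$. Then
\begin{equation}\label{eq:cusp}
  \frac{r^{2}}{2(1+Cr^{2})}\le u^{*}(e)\le\frac{r^{2}}2
  \qquad\hbox{on }[0,e_0]\,.
\end{equation}
The first inequality follows from the expansion
$u^{*}=(9/2)^{1/3}e^{2/3}(1+O(e^{2/3}))$ of \cite[Corollary~1.3]{bgmz}.
The second follows by integrating $\half u^{*\prime\,2}\le1/u^{*}$
\cite[(2.1)]{bgmz}.

If $E(w_0)=0$, then $x$ is constant and $\norm\Pi\le1$. Otherwise
$E(x(\tau))>0$ for all $\tau$, and along the trajectory we set
$q=r^{2}/(2\abs g)$. By \eqref{eq:speed}, \eqref{eq:cusp} and
$(E\circ x)'=-\abs g^{2}$,
\begin{equation}\label{eq:q}
  0<q\le1+Cr^{2}\,,\qquad-(\log r)'=\frac r{2q^{2}}\,.
\end{equation}
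In particular $(1/r)'\ge c$. Together with \eqref{eq:length}, this gives
\begin{equation}\label{eq:decay}
  r(\tau)\le C/\tau\,,\qquad\abs{x(\tau)-W(w_0)}\le C/\tau\,.
\end{equation}

\subsection{How fast trajectories can separate}

\begin{proposition}\label{prop:propagator}
  For every $\Gamma>\gamma$ there is a constant $C$ such that
  $\norm{\Pi(\tau_2,\tau_1)}\le C(\tau_2/\tau_1)^{\Gamma-1}$ whenever
  $1\le\tau_1\le\tau_2$.
\end{proposition}

\begin{proof}
  We may assume $E(w_0)>0$. Subscripts $1$ and $2$ denote values at
  $\tau_1$ and $\tau_2$. It is enough to prove that
  \begin{equation}\label{eq:claim}
    \norm{\Pi(\tau_2,\tau_1)}\le CR^{\gamma-1}\log(2R)\,,\qquad
    R:=r_1/r_2\,.
  \end{equation}
  Indeed, use \eqref{eq:claim} on the initial part of $[\tau_1,\tau_2]$
  where $r\ge1/\tau_2$. By \eqref{eq:decay} the ratio of the values of
  $r$ at its ends is at most $C\tau_2/\tau_1$. On the remaining part
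  $\int\rho\le C$, and \eqref{eq:rho} applies.

  By \eqref{eq:q}, there is a constant $q_0>0$ such that
  $\rho\le-(\gamma-1)(\log r)'$ whenever $q\le q_0$. So, up to the first
  time at which $q\ge q_0$, \eqref{eq:rho} bounds the propagator by the
  $(\gamma-1)$-th power of the ratio of the values of $r$. We may
  therefore assume $q_1\ge q_0$, and then
  \begin{equation}\label{eq:g-ratio}
    \abs{g_1}/\abs{g_2}=R^{2}q_2/q_1\le CR^{2}\,.
  \end{equation}

  Let $\eta'=-H\eta$ with $\abs{\eta_1}=1$. As in the theory of orbital
  stability \cite{hartman}, write $\eta=a\hat g+\xi$, where
  $\hat g=g/\abs g$ and $\xi\perp g$. From $g'=-Hg$ one computes
  \begin{equation}\label{eq:split}
    (\log\abs g)'=-H[\hat g,\hat g]\,,\quad
    \bigl(\half\abs\xi^{2}\bigr)'=-H[\xi,\xi]\,,\quad
    \Bigl(\frac a{\abs g}\Bigr)'=-\frac{2H[\hat g,\xi]}{\abs g}\,.
  \end{equation}

  \emph{Along the level set.} Define $A,B,\mu>0$ by
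  \[
    A=\frac1{\gamma+1}\,,\qquad
    B^{2}=\frac{2\gamma^{2}}{(\gamma-1)(\gamma+1)^{2}}\,,\qquad
    \mu=\frac{A^{2}}{B^{2}}=\frac{\gamma-1}{2\gamma^{2}}\,.
  \]
  Then $A^{2}+B^{2}=(2\gamma-1)/(\gamma^{2}-1)$, and \eqref{eq:gamma}
  gives $K(A^{2}+B^{2})^{3/2}=(2\gamma-1)/(\gamma+1)$. For a unit vector
  $\hat\xi\perp g$ we test the inequality $E\ge0$ at the two points
  $x-Ar\hat g\pm Br\hat\xi$. (When $x$ is on the ridge of the extremal,
  both are zeros of the risk.) Averaging the two Taylor bounds,
  \[
    0\le\frac{r^{3}}6-\frac{Ar^{3}}{2q}
    +\frac{r^{2}}2\bigl(A^{2}H[\hat g,\hat g]+B^{2}H[\hat\xi,\hat\xi]\bigr)
    +\frac{2\gamma-1}{\gamma+1}\,\frac{r^{3}}6\,.
  \]
  By \eqref{eq:q} and \eqref{eq:split} this is the same as
  \begin{equation}\label{eq:key}
    -H[\hat\xi,\hat\xi]\le-\mu\,(\log\abs g)'-f(q)\,(\log r)'\,,\qquad
    f(q):=\frac{\gamma^{2}-1}{\gamma^{2}}\,(\gamma q^{2}-q)\,.
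  \end{equation}
  The curvature in the direction of motion has become an exact
  derivative. Since $f$ is convex and $f(0)=0<f(1)$, \eqref{eq:q} gives
  $f(q)\le f(1)+Cr^{2}$. Moreover $f(1)+2\mu=\gamma-1$. Integrating
  \eqref{eq:key} and using \eqref{eq:g-ratio}, we obtain
  $\abs{\xi_2}\le CR^{\gamma-1}$. The same argument applies at
  intermediate times, so
  \begin{equation}\label{eq:xi}
    \abs\xi\le CR^{\gamma-1}\qquad\hbox{on }[\tau_1,\tau_2]\,.
  \end{equation}

  \emph{Along the gradient.} We have
  $(\abs g^{2})'\le2\rho\abs g^{2}=-2\rho\,(E\circ x)'$. Hence, for
  $\tau\le\tau_2$,
  $\abs{g_2}^{2}\le\abs{g(\tau)}^{2}+Cr(\tau)^{4}\le C\abs{g(\tau)}^{2}$.
  The form $\tilde H=H+\rho I$ is positive semidefinite, and
  $\tilde H[\hat g,\xi]=H[\hat g,\xi]$. Integrating over
  $[\tau_1,\tau_2]$, we have $\int\rho\le C\log R$ by \eqref{eq:q}. So
  \eqref{eq:g-ratio}, \eqref{eq:split} and \eqref{eq:xi} give
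  \[
    \int\tilde H[\hat g,\hat g]\le C\log(2R)\,,\qquad
    \int\tilde H[\xi,\xi]\le\half+\int\rho\abs\xi^{2}
    \le CR^{2\gamma-2}\log(2R)\,.
  \]
  By the last equation in \eqref{eq:split} and the Cauchy--Schwarz
  inequality,
  \[
    \abs{a_2}\le C+C\int\abs{\tilde H[\hat g,\xi]}
    \le CR^{\gamma-1}\log(2R)\,.
  \]
  With \eqref{eq:xi}, this proves \eqref{eq:claim}.
\end{proof}

\subsection{Two integrators}\label{sub:integrators}

The two lemmas of this subsection hold for any schedule. Let
$F=-\nabla E$, let $\phi_h$ be its flow, and put
$\Psi_t(z)=z+tF(z+\frac t2F(z))$. The \emph{deterministic step} of size
$h$ is $z^{+}=\Psi_h(z)$. The \emph{randomized step} is
\[
  z^{+}=z+h\bigl(\hat V(Uh)+(\half-U)(\hat V(h)-\hat V(0))\bigr)\,,
  \qquad\hat V(t)=F(\Psi_t(z))\,,
\]
where $U$ is uniform on $[0,1]$ and drawn afresh at each step. They use
two and five evaluations, respectively. On a mesh
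$1=\tau_0<\tau_1<\dots\le\bar\tau$ with steps $h_j=\tau_{j+1}-\tau_j$,
either rule produces iterates $z_j$ from $z_0=w_0$. Set
\[
  G_j=\abs{\nabla E(z_j)}\,,\qquad\delta_j=z_{j+1}-\phi_{h_j}(z_j)\,,
\]
and let $\mathbb E_j$ be the expectation given $z_0,\dots,z_j$.

\begin{lemma}\label{lem:step}
  There is $h_0\in(0,1]$ such that, if all $h_j\le h_0$, then for both
  rules and every outcome $\abs{z_j-w_0}\le4vT(u)$ and
  \[
    E(z_{j+1})\le E(z_j)-\half h_jG_j^{2}\,,\qquad
    \abs{\delta_j}\le Ch_j^{3}G_j\,.
  \]
  For the randomized rule, moreover,
  $\abs{\mathbb E_j\delta_j}\le Ch_j^{4}G_j$.
\end{lemma}

\begin{proof}
  Assume inductively that $\abs{z_j-w_0}\le4vT(u)$ and $E(z_j)\le e_0$,
  and drop the index. For small $h_0$ all the points used lie in
  $\mathcal B$, and $z^{+}=z+hF(z)+O(h^{2}G)$. This gives the descent
  inequality and $\abs{z^{+}-z}\le2hG$. By \eqref{eq:speed} and the
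  monotonicity of $u$, it follows that
  $\abs{z^{+}-z}\le4v\int_{E(z^{+})}^{E(z)}\dd e/u$. Summing these bounds
  closes the induction.

  On $[0,h]$ the velocity $V(t)=F(\phi_t(z))$ satisfies $\abs V\le CG$,
  and its derivative $-\nabla^{2}E(\phi_t(z))V$ is $CG$-Lipschitz. Hence
  $V$ is within $Ch^{2}G$ of an affine function. The midpoint rule then
  gives $\abs{\Psi_t(z)-\phi_t(z)}\le Ch^{3}G$ for $t\le h$, and so
  $\abs{\hat V-V}\le Ch^{3}G$. Replacing $\hat V$ by $V$ therefore
  changes the randomized step by $O(h^{4}G)$. After this replacement the
  increment has mean $\int_0^{h}V$. The rule is also exact on affine
  functions for every $U$, so its error is $O(h^{3}G)$.
\end{proof}

The next lemma applies to these iterates. It also applies to the samples
$z_j=\phi_{\tau_j-1}(w)$ of a second trajectory with $E(w)\le e_0$ and
$\abs{w-w_0}\le1$, for which $\delta_j=0$. Put
\[
  \Delta_i=z_i-x(\tau_i)\,,\qquad
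  \Lambda_i=\Pi(\tau_i,1)\Delta_0+\sum_{j<i}\Pi(\tau_i,\tau_{j+1})\delta_j\,.
\]

\begin{lemma}\label{lem:stability}
  There is $c_0>0$ with the following property. Let $\omega>0$ be
  nondecreasing, with
  $\norm{\Pi(\tau,\tau')}\le P\omega(\tau)/\omega(\tau')$ for
  $1\le\tau'\le\tau\le\bar\tau$. If $\abs{\Lambda_i}\le X\omega(\tau_i)$
  for all $i$, and $XP\bar\tau\omega(\bar\tau)\le c_0$, then
  $\abs{\Delta_i}\le2X\omega(\tau_i)$ for all $i$.
\end{lemma}

\begin{proof}
  The Hessian is bounded and Lipschitz on $\mathcal B$, so
  \[
    \Delta_{j+1}=\Pi(\tau_{j+1},\tau_j)\Delta_j+\delta_j
    +O(h_j\abs{\Delta_j}^{2})\,.
  \]
  If the conclusion holds for all $j<i$, then
  \[
    \abs{\Delta_i-\Lambda_i}
    \le CP\omega(\tau_i)\sum_{j<i}h_jX^{2}\omega(\tau_j)
    \le Cc_0X\omega(\tau_i)\,.
  \]
  Take $c_0=1/C$.
\end{proof}

\subsection{The upper bounds}\label{sub:upper}

Fix $\Gamma>\gamma$, so that $\Gamma>3$, and let $\bar\tau$ be a large
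power of $2$. Divide each block $[\Theta,2\Theta]$, for
$\Theta=1,2,4,\dots,\bar\tau/2$, into $n\ge\bar\tau/h_0$ steps of size
$\Theta/n$. This costs at most $5n\log_2\bar\tau$ evaluations. By
Proposition~\ref{prop:propagator} we can use Lemma~\ref{lem:stability}
with $\omega(\tau)=\tau^{\Gamma-1}$. If
$\abs{\Lambda_i}\le X\tau_i^{\Gamma-1}$ with $X\le c\bar\tau^{-\Gamma}$,
then by that lemma and \eqref{eq:decay} the last iterate is within
$C/\bar\tau$ of $W(w_0)$. So we take $\bar\tau\asymp1/\eps$, and it
remains to choose $n$.

By Lemma~\ref{lem:step}, \eqref{eq:speed} and \eqref{eq:cusp},
$E(z_{j+1})\le E(z_j)-ch_jE(z_j)^{4/3}$. Thus $E(z_j)^{-1/3}$ grows by at
least $ch_j/3$ at each step, and
\begin{equation}\label{eq:discrete-decay}
  E(z_j)\le C\tau_j^{-3}\,.
\end{equation}
Summing the descent inequality over the block $[\Theta,2\Theta]$, and
then using the Cauchy--Schwarz inequality, we get on that block
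\[
  \sum h_jG_j^{2}\le C\Theta^{-3}\,,\qquad\sum h_jG_j\le C\Theta^{-1}\,.
\]

\emph{Deterministic steps.} We have
\[
  \tau_i^{1-\Gamma}\abs{\Lambda_i}
  \le C\sum_\Theta\Theta^{1-\Gamma}(\Theta/n)^{2}\,\Theta^{-1}
  \le Cn^{-2}\,.
\]
So $n\asymp\bar\tau^{\Gamma/2}$ suffices, and
$\Ndet(\eps)\le C\eps^{-\Gamma/2}\log(1/\eps)$.

\emph{Randomized steps.} The terms $\mathbb E_j\delta_j$ contribute to
$\tau_i^{1-\Gamma}\Lambda_i$ at most
$C\sum_\Theta\Theta^{-\Gamma}(\Theta/n)^{3}\le Cn^{-3}$. The propagators
are not random. So, for fixed $i$, what remains is a sum of martingale
differences $D_j$, and for every outcome
\[
  \sum_j\abs{D_j}^{2}
  \le C\sum_\Theta\Theta^{2-2\Gamma}(\Theta/n)^{5}\,\Theta^{-3}
  \le Cn^{-5}\,.
\]
Burkholder's inequality \cite{burkholder} states that
$\norm{\sum D_j}_{L^{p}}\le(p-1)\norm{(\sum\abs{D_j}^{2})^{1/2}}_{L^{p}}$
for $p\ge2$, in any Hilbert space. Take $p=\log(3n\log_2\bar\tau)$.
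Markov's inequality and a union bound over $i$ show that, with
probability at least $2/3$, we may take $X=Cpn^{-5/2}$. So
$n\asymp\bar\tau^{2\Gamma/5}\log\bar\tau$ suffices, and
$\Nran(\eps)\le C\eps^{-2\Gamma/5}\log^{2}(1/\eps)$.

In both cases the requirement $n\ge\bar\tau/h_0$ holds for small $\eps$,
because $\Gamma>3$.

\begin{remark}[finding some zero]\label{rem:some-zero}
  Estimate \eqref{eq:discrete-decay} holds also for the constant step
  $h_0$. By \eqref{eq:length}, after $O(1/\eps)$ such steps the iterate
  is within $\eps$ of a zero of $E$.
\end{remark}

\subsection{Hiding a push, and end of the proof}

For the lower bounds we place $n$ small bumps on the first stretch of a
ridge. Each pushes the trajectory sideways, and an evaluation sees at
most one of them.

\begin{lemma}\label{lem:hide}
  Let $(E,w_0)$ be admissible for some schedule, with $d=2$,
  $w_0=(s_0,0)$, and $\nabla^{2}E$ Lipschitz with a constant smaller than
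  $M$. Let $I=[s_1,s_0]\times\{0\}$, with $s_1<s_0$. Assume that $E$ is
  even in $y$ near $I$, and that $0<E<e_0$ and $u(E)<v\,\partial_sE$ on
  $I$. Then there is $\kappa>0$ such that, for all large $n$, there are
  admissible pairs $(E^{\sigma},w_0)$, $\sigma\in\{-1,0,1\}^{n}$, with
  the following properties.
  \begin{itemize}
  \item[\textup{(a)}] $E^{0}=E$, and $E^{\sigma}=E$ on $\{s\le s_1\}$.
  \item[\textup{(b)}] For each $w$ there is an index $j$ such that the
    value, gradient and Hessian of $E^{\sigma}$ at $w$ depend on $\sigma$
    only through $\sigma_j$.
  \item[\textup{(c)}] The descent from $w_0$ on $E^{\sigma}$ reaches the
    line $s=s_1$ at a height
    \[
      Y(\sigma)=\kappa n^{-3}\sum_j\sigma_j+O(n^{-4})\,,
    \]
    uniformly in $\sigma$.
  \end{itemize}
\end{lemma}

\begin{proof}
  Here constants may depend on $E$ and $I$. Put
  \[
    a(s)=\frac{\partial_y^{2}E(s,0)}{\partial_sE(s,0)}\,,\qquad
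    \psi(s)=\frac1{\partial_sE(s,0)}\exp\Bigl(-\int_{s_1}^{s}a\Bigr)\,.
  \]
  Divide $[s_1,s_0]$ into $n$ equal intervals. Rescaling a fixed bump,
  choose smooth functions $\zeta_j$, supported inside the $j$-th
  interval, with $\int\psi\zeta_j=1/n$ and
  $\abs{\zeta_j^{(i)}}\le Cn^{i}$ for $0\le i\le3$. Fix
  $\chi\in C_c^{\infty}(\R)$ with $\chi(t)=t$ on $[-1,1]$, and set
  \[
    E^{\sigma}(s,y)=E(s,y)-\kappa n^{-3}\chi(ny)Z(s)\,,\qquad
    Z=\sum_j\sigma_j\zeta_j\,.
  \]
  The perturbation vanishes near $w_0$ and is supported within $O(1/n)$
  of $I$. Its derivatives of order $i\le3$ are $O(\kappa n^{i-3})$. So
  the Hessian remains $M$-Lipschitz if $\kappa$ is small, and the strict
  inequalities on $I$ persist on the support if $n$ is large. This proves
  admissibility, and (a) and (b) are clear.

  While $\abs y\le1/n$, the descent is the graph of a solution of
  \[
    \frac{\dd y}{\dd s}
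    =\frac{\partial_yE-\kappa n^{-2}Z}{\partial_sE-\kappa n^{-2}yZ'}\,,
    \qquad y(s_0)=0\,.
  \]
  By evenness, $\partial_yE=\partial_y^{2}E(s,0)\,y+O(y^{2})$, and the
  denominator is $\partial_sE(s,0)+O(\abs y)$. Gronwall's inequality
  gives $\abs y\le Cn^{-2}$, so the graph stays in the strip until
  $s=s_1$. Consequently
  \[
    \frac{\dd y}{\dd s}=a(s)\,y
    -\frac{\kappa n^{-2}Z(s)}{\partial_sE(s,0)}+O(n^{-4})\,.
  \]
  Solving this linear equation gives
  $y(s_1)=\kappa n^{-2}\int\psi Z+O(n^{-4})$, which is (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  The upper bounds follow from Section~\ref{sub:upper} on letting
  $\Gamma\downarrow\gamma$. For the lower bounds take $k\ge1$ with
  $\gamma_k<\gamma$, so that $K_k<K$, and then $m>1$ with $mK_k<K$. Let
  $E=mE_k$ and $w_0=(s_0,0)$, where $s_0>0$ is so small that both
  inequalities in \eqref{eq:start} are strict, and let $s_1=s_0/2$. By
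  Proposition~\ref{prop:extremal} and \eqref{eq:cusp},
  Lemma~\ref{lem:hide} applies. By Proposition~\ref{prop:extremal}(c),
  the second coordinate of the landing point on $E^{\sigma}$ has the sign
  of $Y(\sigma)$, and modulus at least $c\abs{Y(\sigma)}^{1/\gamma_k}$.

  \emph{Deterministic algorithms.} Run on $E^{0}$ an algorithm that makes
  at most $n/2$ evaluations. At least $n/2$ indices remain unseen. Set
  the corresponding $\sigma_j$ all equal to $1$, or all equal to $-1$,
  and the others to $0$. The output is the same on the two resulting
  landscapes, while their landing points are at least $cn^{-2/\gamma_k}$
  apart. Hence $\Ndet(\eps)\ge c\eps^{-\gamma_k/2}$.

  \emph{Randomized algorithms.} Under the law $\mathbb P_\pm$ let the
  $\sigma_j\in\{-1,1\}$ be independent, with mean $\pm6/\sqrt n$. By
  Chebyshev's inequality, with probability at least $24/25$ we have
  $\pm\sum\sigma_j\ge\sqrt n$, and then $\pm Y\ge cn^{-5/2}$. Choose
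  $n\asymp\eps^{-2\gamma_k/5}$, with a constant so small that on this
  event the landing point is farther than $\eps$ from the axis. The
  output of a correct algorithm then lies in $\{\pm y>0\}$ with
  $\mathbb P_\pm$-probability at least $\frac23\cdot\frac{24}{25}=0.64$.
  On the other hand, $N$ evaluations reveal at most $N$ of the signs. By
  the chain rule for relative entropy, the two laws of the output have
  relative entropy at most $CN/n$. Pinsker's inequality forces $N\ge cn$,
  so $\Nran(\eps)\ge c\eps^{-2\gamma_k/5}$.

  Letting $\gamma_k\uparrow\gamma$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
  By \eqref{eq:length} we may assume that $\abs{w-w_0}$ is small and
  positive. Put $\Gamma=1/\beta$, and define $\bar\tau$ by
  $\abs{w-w_0}=c\bar\tau^{-\Gamma}$, with $c$ small. Apply
  Lemma~\ref{lem:stability} to the trajectory from $w$, with
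  $\omega(\tau)=\tau^{\Gamma-1}$ and $X=C\abs{w-w_0}$. At time $\bar\tau$
  the two trajectories are within $C/\bar\tau$ of each other. Each is
  within $C/\bar\tau$ of its landing point, since \eqref{eq:decay} uses
  only \eqref{eq:speed} and the bound on the initial risk. This proves
  the estimate. For sharpness, apply Proposition~\ref{prop:extremal}(c)
  to $E_k$ with $\gamma_k=\gamma$, at the points $(s_0,0)$ and $(s_0,Y)$
  with $s_0$ small.
\end{proof}

\section{The rest of the H\"older window}\label{sec:window}

By \eqref{eq:rho}, trajectories at risk $e$ separate at a rate at most of
order $e^{1/3}$. By \eqref{eq:speed}, gradient flow spends a time at most
$v^{2}\dd e/u(e)^{2}$ at that risk. The relevant quantity is therefore
$\int_0e^{1/3}u(e)^{-2}\dd e$, which for $u=e^{\alpha}$ converges exactly
when $\alpha<2/3$. Above this exponent, a ridge that narrows to a cusp
shows that the divergence is real.

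\begin{proof}[Proof of Theorem~\ref{thm:window}]
  \emph{Upper bounds.} From $(E\circ x)'\le-v^{-2}E(x)^{2\alpha}$ we get
  $E(x(\tau))\le C\tau^{-1/(2\alpha-1)}$. By \eqref{eq:length}, the point
  $x(\bar\tau)$ is within $\eps/2$ of $W(w_0)$ for some
  $\bar\tau\asymp\eps^{-(2\alpha-1)/(1-\alpha)}$. By \eqref{eq:rho}, all
  propagators up to that time are bounded by
  \[
    P:=\exp\Bigl(C\int_1^{\bar\tau}\tau^{-1/(6\alpha-3)}\dd\tau\Bigr)\,.
  \]
  This is bounded if $\alpha<2/3$, polynomial in $1/\eps$ if
  $\alpha=2/3$, and at most $\exp(C\eps^{-\nu})$ if $\alpha>2/3$. In the
  first case $\norm{D\phi_\tau(w)}\le C$ for all $\tau\ge0$ and all $w$
  with $E(w)\le e_0$, which gives the Lipschitz property of $W$.

  In all cases, use deterministic steps of constant size $h$. By
  Lemma~\ref{lem:step},
  $\sum\abs{\delta_j}\le Ch^{2}\sum hG_j\le Ch^{2}\sqrt{\bar\tau}$. If
  $h\le c\eps/(P\bar\tau)$, then Lemma~\ref{lem:stability}, with
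  $\omega\equiv1$ and $X=CPh^{2}\sqrt{\bar\tau}$, bounds the error at
  time $\bar\tau$ by $\eps/2$. Thus
  $\Nran(\eps)\le\Ndet(\eps)\le CP\bar\tau^{2}/\eps$. This proves (a) and
  the upper bound in (b).

  \emph{A cuspidal ridge.} Let $\alpha>2/3$ and $p=1/(3-3\alpha)$, so
  that $p>1$ and $\nu=2p-2$. Let $b$ be a smooth convex function on
  $(0,\infty)$, equal to $s^{p}$ on $(0,1]$ and affine on $[2,\infty)$.
  Define
  \[
    E(s,y)=m\Bigl(b(s)-\frac{y^{2}}{b(s)}\Bigr)_{\!+}^{3}
    \quad\hbox{for }s>0\,,\qquad E=0\quad\hbox{for }s\le0\,.
  \]
  As a function of $(b,y)$, the expression $(b-y^{2}/b)_+^{3}$ is of
  class $C^{2,1}$, and its derivatives of order $i\le3$ are $O(b^{3-i})$.
  The functions $b'$, $bb''$ and $b^{2}b'''$ are bounded. So the third
  derivatives of $E$ are essentially bounded by $Cm$, and those of lower
  order tend to zero as $s\downarrow0$. Fix $m\in(0,1]$ so small that
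  $\nabla^{2}E$ is $(M/2)$-Lipschitz on $\R^{2}$.

  Where $E>0$, that is for $\abs y<b(s)$, we have
  $\partial_sE\ge3m^{1/3}b'E^{2/3}$. For $s\le1$,
  $E^{\alpha-2/3}\le s^{p-1}\le b'$, and for $s\ge1$, $b'\ge1$. Hence
  $E^{\alpha}<v\,\partial_sE$ on $\{0<E\le e_0\}$, provided that
  \[
    v>v_0:=\frac{\max(1,e_0)}{3m^{1/3}}\,.
  \]
  So Lemma~\ref{lem:hide} applies, with $s_0<1$ small and $s_1=s_0/2$.

  The descent along the axis lands at the origin. The descent from
  $(s_1,Y)$, with $0<Y<b(s_1)$, has decreasing $s$ and satisfies
  \[
    -\frac{\dd\log y}{\dd s}=\frac2{bb'\,(1+y^{2}/b^{2})}
    \ge\frac1p\,s^{-\nu-1}\,.
  \]
  Since $y\le b\le1$ throughout, the first coordinate $s_*$ of its
  landing point obeys
  \begin{equation}\label{eq:fall}
    s_*^{-\nu}\le s_1^{-\nu}+p\nu\log(1/Y)\,.
  \end{equation}

  \emph{Lower bound.} If $\sigma$ has one entry equal to $1$ and all the
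  others equal to $0$, then $Y(\sigma)\ge cn^{-3}$, and \eqref{eq:fall}
  gives $s_*\ge c(\log n)^{-1/\nu}$. Take
  $n=\lfloor\exp(c'\eps^{-\nu})\rfloor$, with $c'$ so small that
  $s_*>2\eps$. A randomized algorithm that makes $N$ evaluations on
  $E^{0}$ sees some index $j$ with probability at most $N/n$. Unless it
  sees $j$, it gives the same output on $E^{0}$ and on the landscape
  whose only bump is the $j$-th. No output is correct for both.
  Therefore $N/n\ge1/3$, and $\log\Nran(\eps)\ge c\eps^{-\nu}$.
\end{proof}

\begin{remark}[the hard trajectories land softly]
  The trajectories that have to be told apart in the proof of
  Theorem~\ref{thm:main} end on the two sides of $S_k$, away from the
  origin. There $\abs{\nabla E}^{2}\asymp E$ by \eqref{eq:petal}, so the
  weights arrive with speed $\asymp e^{1/6}\to0$, just as in
  \cite[Section~4]{bgmz}. A soft landing does not make the landing point
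  cheap to find.
\end{remark}

\begin{remark}[limits of the results]
  All the bounds concern the worst starting point, and they say nothing
  about a random initialization. For $K<3$ the admissible class shrinks,
  so the upper bounds for $K=3$ remain valid. We have not determined the
  exact exponent on that whole range, since the gluing in
  Proposition~\ref{prop:extremal} uses $k\ge1$. The exact polynomial
  order for $\alpha<2/3$ is also left open.
\end{remark}

\end{document}
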